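\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\title{Exact Convexification of a Separable Function:\\ One Equation versus Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a polytope $\cG\subseteq[0,1]^n$ and an exponent $\kappa>1$, let $\cS^\kappa(\cG)$ be the set of points $(x,y)$ with $x\in\cG$ and $y_j=x_j^\kappa$ for all $j$. Dey and Kocuk asked for the convex hull of this set, which occurs in gas and water networks. A semidefinite description is known when $\kappa=2$ and $\cG$ is the standard simplex. We construct an exact semidefinite formulation for $\kappa=2$ and every $\cG$ that is cut out of the box by one linear equation. This covers the indefinite separable quadratic knapsack problem and a gas network node with arbitrary capacities. The formulation has size $2^{O(n)}$ and uses matrix inequalities of order at most four. Size $2^{n^{\Omega(1)}}$ is necessary in general, and no level of the standard semidefinite hierarchy gives the hull, even for $n=5$. We then show that one equation is the limit. There is a ground set with two equations and eight variables for which, for every $\kappa>1$, the hull has no finite formulation using semidefinite and power cones.
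\end{abstract}

\section{Introduction}

Given an exponent $\kappa>1$ and a nonempty polytope $\cG\subseteq[0,1]^n$, called the \emph{ground set}, let
\[
\cS^\kappa(\cG)=\{(x,y)\in\cG\times\RR^n:\ y_j=x_j^\kappa,\ j=1,\dots,n\}.
\]
A description of $\conv(\cS^\kappa(\cG))$ convexifies all functions $\sum_j(\alpha_jx_j+\beta_jx_j^\kappa)$ over $\cG$ at once. Dey and Kocuk~\cite{DK} posed the problem of finding such a description, possibly in an extended space, with two applications in mind.

The first is separable standard quadratic programming~\cite{BL}, where $\kappa=2$ and $\cG$ is the standard simplex. Dey and Kocuk conjectured that the hull is then given by their \textbf{PRS} relaxation, which combines a semidefinite constraint with the reformulation-linearization technique (RLT). Blekherman, Dey, Dunbar and Kocuk~\cite{BDDK} proved this conjecture.

The second is a node with fixed potential in a potential-based flow network. After scaling, $x_j$ is the flow on an incident edge and $y_j$ is the potential drop along it, with $\kappa=2$ for gas. Flow conservation gives the ground set
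\begin{equation}\label{eq:one}
\cG=\{x\in[0,1]^n:\ a^Tx=b\},
\end{equation}
where $a$ lists the capacities. The standard simplex is the case in which every capacity equals the demand. Linear optimization over $\cS^2(\cG)$ is the indefinite separable quadratic knapsack problem~\cite{Vavasis,EJ}, which is NP-hard. Since nodes have small degree, an exact formulation is of interest even if its size grows quickly with $n$.

Such a formulation need not exist at any size. Scheiderer~\cite{Sch} showed that some convex semialgebraic sets are not semidefinite representable, and Bodirsky, Kummer and Thom~\cite{BKT} showed that the copositive cone of order five is one of them. Besides~\cite{BDDK}, the closest positive results concern all quadratic functions on a polytope of dimension at most three~\cite{AB}, a single quadratic constraint over a polytope~\cite{SD}, and sparse quadratic functions on a box~\cite{DKh,Kh}. None of them covers~\eqref{eq:one} in general once $n\ge5$.

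We show that for $\kappa=2$ an exact formulation always exists with one equation, and that for every $\kappa>1$ it can fail to exist with two. The results are organized as follows.
\begin{itemize}
\item Section~\ref{sec:one} treats the ground sets~\eqref{eq:one} with $\kappa=2$.
\begin{itemize}
\item We identify a class of objectives for which the semidefinite-RLT relaxation is exact in every dimension (Proposition~\ref{prop:core}).
\item Two exchange arguments reduce all objectives to this class. This gives an explicit formulation of the hull of size $2^{O(n)}$ (Theorem~\ref{thm:one}).
\item The result extends to piecewise quadratic functions, and hence to unknown flow directions (Corollary~\ref{cor:pw}). Polynomial size is impossible in general (Proposition~\ref{prop:size}).
\end{itemize}
\item Section~\ref{sec:two} gives a ground set with two equations whose hull has no semidefinite or power cone formulation for any $\kappa>1$ (Theorem~\ref{thm:two}). For $\kappa=2$, two simplex constraints sharing one variable are enough. The same tools show that the standard hierarchy never reaches the hull in Theorem~\ref{thm:one} for a certain ground set with $n=5$ (Proposition~\ref{prop:hier}).
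\end{itemize}

\noindent\textbf{Notation}: We write $e$ for the all-ones vector, $e^j$ for the $j$-th unit vector and $\RR_{>0}$ for the positive reals. A \emph{semidefinite formulation} of a set expresses it as a projection of the solutions of finitely many linear equations and linear matrix inequalities. Its \emph{size} is the sum of the orders of these inequalities, a scalar inequality having order one. A \emph{conic formulation} may also require finitely many affine expressions to lie in power cones $\{z\in\RR_+^2\times\RR: z_1^\gamma z_2^{1-\gamma}\ge|z_3|\}$, with arbitrary real parameters $\gamma\in(0,1)$. All relaxations in~\cite{DK} have conic formulations in this sense.

\section{Ground Sets with One Equation}\label{sec:one}

The goal of this section is the following result.

\begin{theorem}\label{thm:one}
Let $\cG$ be a nonempty set of the form~\eqref{eq:one}, with $a\in\RR^n$ and $b\in\RR$. Then $\conv(\cS^2(\cG))$ has a semidefinite formulation of size $18^n\,n^{O(1)}$ in which every matrix inequality has order at most four.
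\end{theorem}

The formulation is given by~\eqref{eq:rec} and~\eqref{eq:hull} below. A variable with $a_j=0$ splits off as a Cartesian factor with hull $x_j^2\le y_j\le x_j$. An invertible affine change of a single variable induces an affine isomorphism of $\cS^2(\cG)$. We may therefore assume that
\[
\cG=\{x\in\RR^n:\ l\le x\le u,\ e^Tx=b\},\qquad l_j<u_j\ \text{ for all } j.
\]
For an objective $(\alpha,\beta)$, we write $f_j(t)=\alpha_jt+\beta_jt^2$ and $f(x)=\sum_jf_j(x_j)$.

\subsection{Relaxations of faces}

A \emph{face} $F$ is specified by fixing some variables of $\cG$ at their lower or upper bounds. The other variables are \emph{free} in $F$. Let $\cR(F)$ be the set of points $(x,\diag(X))$, where $x\in F$ and the symmetric matrix $X$ satisfies the following:
\begin{itemize}
\item the equations $Xe=bx$;
\item the McCormick inequalities for all pairs $i\le j$, with both bounds of a fixed variable set to its value;
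\item positive semidefiniteness of all principal submatrices of $\left[\begin{smallmatrix}X&x\\x^T&1\end{smallmatrix}\right]$ of order at most four.
\end{itemize}
The set $\cR(F)$ is compact and convex, contains $\cS^2(F)$, and has a formulation of size $O(n^4)$. If $x_j$ is fixed at $c$, the McCormick inequalities give $X_{ij}=cx_i$, so fixed variables behave as constants.

Let $F$ be nonempty, and let $H$ be the affine space defined by $e^Tx=b$ and the fixed variables. Call a quadratic polynomial \emph{elementary} if it agrees on $H$ with a sum of terms of two kinds: products of two affine functions that are nonnegative on $F$, and squares of affine functions of at most three variables. The linearization of an elementary polynomial is nonnegative at every feasible $(x,X)$. Indeed, by Farkas' lemma an affine function that is nonnegative on $F$ agrees on $H$ with a nonnegative combination of $1$ and the bound factors, and a quadratic that vanishes on $H$ has zero linearization.

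\subsection{An exactness result}

If $\beta_j>0$, the slope of $f_j$ ranges over the interval $[f_j'(l_j),f_j'(u_j)]$. We now show that $\cR(F)$ is exact when these intervals overlap. The proof parametrizes the convex variables by a multiplier, as in the algorithm of Vavasis~\cite{Vavasis}.

\begin{proposition}\label{prop:core}
Let $F$ be a nonempty face. Suppose that at most one free variable has $\beta_j<0$, and let $J$ be the set of all other free variables. Suppose that, for some $\mu\in\RR$,
\begin{equation}\label{eq:common}
\beta_j>0\quad\text{and}\quad f_j'(l_j)<\mu<f_j'(u_j)\qquad\text{for all } j\in J.
\end{equation}
Then $\min\{\alpha^Tx+\beta^Ty:(x,y)\in\cR(F)\}=\min_{x\in F}f(x)$.
\end{proposition}

\begin{proof}
Delete the fixed variables and adjust $b$. Since $y_j\ge x_j^2$ on $\cR(F)$, the result is clear if no $\beta_j$ is negative. So let $0$ be the index with $\beta_0<0$. Put $s=\sum_{j\in J}x_j=b-x_0$, and let $[\underline s,\bar s]$ be the range of $s$ on $F$.

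If $\underline s=\bar s$, then either $J=\emptyset$ or $x_0$ equals one of its bounds on $F$. In both cases $y_0=x_0^2$ on $\cR(F)$, and the result follows. Assume that $\underline s<\bar s$. After subtracting $\mu e^Tx$ and a constant from $f$, we may also assume that $\mu=0$ and $\min_Ff=0$. It suffices to show that $f$ is elementary.

\medskip\noindent\emph{Step 1: Two minimizers.}
For $j\in J$, let $z_j(\lambda)$ be the point of $[l_j,u_j]$ nearest to $(\lambda-\alpha_j)/(2\beta_j)$. Consider $\sigma(\lambda)=\sum_{j\in J}z_j(\lambda)$ on the union of the slope intervals. All these intervals contain $0$. Hence $\sigma$ is piecewise linear and strictly increasing, convex for $\lambda\le0$ and concave for $\lambda\ge0$. Define
\[
\phi(s)=\min\Big\{\sum_{j\in J}f_j(x_j):\ \sum_{j\in J}x_j=s,\ l_j\le x_j\le u_j\Big\},\qquad \psi(s)=\phi(s)+f_0(b-s).
\]
The minimum is attained at $x_j=z_j(\sigma^{-1}(s))$, and $\phi'=\sigma^{-1}$. Thus $\psi$ is continuously differentiable and piecewise quadratic, with minimum $0$ on $[\underline s,\bar s]$. Moreover, $\psi'$ is convex where $\phi'\ge0$ and concave where $\phi'\le0$.

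Suppose that $\psi$ has only one zero $s_1$ in $[\underline s,\bar s]$. Near $s_1$, on either side, the ratio $\psi(s)/(s-s_1)^2$ has the form $c+c'/|s-s_1|$ with $c'\ge0$. It therefore attains its infimum $\eta>0$ at some $s\ne s_1$. Subtract $\eta(b-x_0-s_1)^2$ from $f_0$. This preserves all our assumptions and creates a second zero, and if the new $f$ is elementary then so is the old one.

We may thus assume that the smallest zero $s_-$ and the largest zero $s_+$ of $\psi$ in $[\underline s,\bar s]$ are distinct. Put $\lambda_\pm=\phi'(s_\pm)$ and $D=\lambda_+-\lambda_->0$.

\begin{claim}\label{cl:end}
If $\lambda_->0$, then $s_-=\underline s$. If $\lambda_+<0$, then $s_+=\bar s$.
\end{claim}
\begin{proof}
Suppose that $\lambda_->0$ and $s_->\underline s$. Then $\psi'(s_-)=0$, and $\psi'$ is convex on $[s_--\delta,s_+]$ for some small $\delta>0$. Since $\psi$ is positive on $[s_--\delta,s_-)$, its derivative is negative somewhere in that interval. Convexity gives $\psi'>0$ on $(s_-,s_+]$, which contradicts $\psi(s_+)=0$. The second statement is symmetric.
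\end{proof}

\noindent\emph{Step 2: An identity.}
Let $z^\pm\in F$ be the minimizers given by $z_0^\pm=b-s_\pm$ and $z_j^\pm=z_j(\lambda_\pm)$ for $j\in J$. Put $d=z^+-z^-$ and $v=x-z^-$. Then $d_0<0$, $d_j\ge0$ for $j\in J$, and $e^Td=0$. Let $P=\{j:d_j\ne0\}$ and $Z=\{j:d_j=0\}$. For $j\in P$, define
\[
w_j=v_j/d_j,\qquad A_j=d_j\big(f_j'(z_j^-)-\lambda_-\big),\qquad B_j=d_j\big(\lambda_+-f_j'(z_j^+)\big).
\]
Let $\lambda^*$ be the point of $[\lambda_-,\lambda_+]$ nearest to $0$, and put $\theta=(\lambda^*-\lambda_-)/D\in[0,1]$.

\begin{claim}\label{cl:AB}
For $j\in P$, we have $A_j,B_j\ge0$. If $A_j>0$, then $w_j\ge0$ on $F$, and if $B_j>0$, then $w_j\le1$ on $F$. For $j\in P\setminus\{0\}$, we have $A_j\le\theta Dd_j$ and $B_j\le(1-\theta)Dd_j$.
\end{claim}
\begin{proof}
We treat $A_j$, since $B_j$ is symmetric. First, $A_0=(s_+-s_-)\psi'(s_-)\ge0$. If $A_0>0$, then $s_-=\underline s$, so $w_0=(s-s_-)/(s_+-s_-)\ge0$ on $F$.

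Now let $j\in P\setminus\{0\}$. Then $z_j^-<u_j$, so $f_j'(z_j^-)=\max\{\lambda_-,f_j'(l_j)\}$. Thus $A_j\ge0$, and $A_j>0$ implies $z_j^-=l_j$ and $w_j\ge0$ on $F$. Finally, $f_j'(l_j)<\min\{0,\lambda_+\}\le\lambda^*$ by~\eqref{eq:common} and $z_j^+>l_j$. This gives $A_j\le d_j(\lambda^*-\lambda_-)$.
\end{proof}

For $j\in P$, we have $2\beta_jd_j^2=Dd_j-A_j-B_j$, and hence
\[
2\big(f_j(x_j)-f_j(z_j^-)-\lambda_-v_j\big)=2A_jw_j+(Dd_j-A_j-B_j)w_j^2.
\]
On $H$ we have $e^Tv=0$. Together with $e^Td=0$, this gives
\[
\sum_{j\in P}d_jw_j^2=\sum_{j\in P}d_j(w_j-w_0)^2-2w_0\sum_{j\in Z}v_j.
\]
Summing over all variables and using $f(z^-)=0$, we obtain on $H$
\begin{equation}\label{eq:id}
\begin{split}
2f={}&D\sum_{j\in P}d_j(w_j-w_0)^2+\sum_{j\in P}\big[A_j(2w_j-w_j^2)-B_jw_j^2\big]\\
&+2\sum_{j\in Z}\big[\beta_jv_j^2+\big(f_j'(z_j^-)-\lambda_--Dw_0\big)v_j\big].
\end{split}
\end{equation}

\noindent\emph{Step 3: The right-hand side of~\eqref{eq:id} is elementary.}
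Let $j\in Z$. Since $z_j(\lambda_-)=z_j(\lambda_+)$, there are two cases for the last product in~\eqref{eq:id}.
\begin{itemize}
\item Case 1: $z_j^-=u_j$ and $\lambda_-\ge f_j'(u_j)>0$. The product is $(u_j-x_j)(\lambda_--f_j'(u_j)+Dw_0)$.
\item Case 2: $z_j^-=l_j$ and $\lambda_+\le f_j'(l_j)<0$. The product is $(x_j-l_j)(f_j'(l_j)-\lambda_++D(1-w_0))$.
\end{itemize}
In each case both factors are nonnegative on $F$ by Claim~\ref{cl:end}. So the sum over $Z$ is elementary.

Evaluating~\eqref{eq:id} at $z^+$ gives $\sum_{j\in P}A_j=\sum_{j\in P}B_j$. Hence there is a nonnegative $P\times P$ matrix $M$ with row sums $A_j$, column sums $B_j$ and diagonal $M_{jj}=\min\{A_j,B_j\}$. By this choice of diagonal, no index has nonzero off-diagonal entries in both its row and its column. Put $p_j=w_j-w_0$, so that $p_0=0$. The first line on the right of~\eqref{eq:id} equals
\[
2\sum_{j,k\in P}M_{jk}\,w_j(1-w_k)+\Big[D\sum_{j\in P\setminus\{0\}}d_jp_j^2-\sum_{j\ne k}M_{jk}(p_j-p_k)^2\Big].
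\]
The first sum is elementary by Claim~\ref{cl:AB}. It remains to treat the bracket.

If $\theta=0$, only row $0$ of $M$ can be nonzero. The bracket is then $\sum_{k\ne0}(Dd_k-M_{0k})p_k^2$, and $M_{0k}\le B_k\le Dd_k$. The case $\theta=1$ is symmetric. If $0<\theta<1$, substitute
\[
-(p_j-p_k)^2=\frac{\big((1-\theta)p_j+\theta p_k\big)^2}{\theta(1-\theta)}-\frac{p_j^2}{\theta}-\frac{p_k^2}{1-\theta}.
\]
The first term on the right is a square in the variables $x_0,x_j,x_k$. For $j\ne0$, the total amount subtracted from the coefficient of $p_j^2$ is at most $\max\{A_j/\theta,\,B_j/(1-\theta)\}$, which is at most $Dd_j$ by Claim~\ref{cl:AB}. Hence the bracket is elementary.
\end{proof}

\subsection{Two exchange arguments}

Proposition~\ref{prop:core} does not apply if two free variables are concave, or if two slope intervals are disjoint. In either situation one can move to a smaller face without increasing the objective. For concave variables this is a standard observation. The next lemma states both facts as inclusions that do not involve the objective.

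For $C\subseteq\{1,\dots,n\}$, let $\cF_C$ be the set of faces obtained from $\cG$ by fixing all but one of the variables in $C$, with $\cF_\emptyset=\{\cG\}$. For disjoint sets $U,L$ of free variables of a face $F$, let $F^U$ be obtained by fixing $x_j=u_j$ for $j\in U$, and let $F_L$ be obtained by fixing $x_k=l_k$ for $k\in L$. Define the polyhedral cones
\begin{align*}
K_C&=\cone\{(0,-e^j):j\in C\},\\
K_{U,L}&=\cone\big(\{(0,e^j):j\in U\cup L\}\cup\{(e^k-e^j,\ 2l_ke^k-2u_je^j):j\in U,\ k\in L\}\big).
\end{align*}
An objective is nonnegative on $K_{U,L}$ exactly when $\beta_j\ge0$ on $U\cup L$ and $f_j'(u_j)\le f_k'(l_k)$ for all $j\in U$ and $k\in L$.

\begin{lemma}\label{lem:exch}
The following inclusions hold:
\begin{itemize}
\item[(i)] $\cS^2(\cG)\subseteq\conv\big(\bigcup_{F\in\cF_C}\cS^2(F)\big)+K_C$.
\item[(ii)] $\cS^2(F)\subseteq\big(\cS^2(F^U)\cup\cS^2(F_L)\big)+K_{U,L}$.
\end{itemize}
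\end{lemma}
\begin{proof}
(i) Let $x\in\cG$, and consider the polytope of points of $\cG$ that agree with $x$ outside $C$. Each of its vertices has at most one coordinate in $C$ strictly between its bounds, and so lies in a member of $\cF_C$. Write $x$ as a convex combination of these vertices. The same combination of their squared $j$-th coordinates equals $x_j^2$ for $j\notin C$, and is at least $x_j^2$ for $j\in C$.

(ii) Starting from $x\in F$, transfer mass from variables in $L$ to variables in $U$ until a point $x'\in F^U\cup F_L$ is reached. Then $x-x'=\sum_{j\in U,k\in L}\tau_{jk}(e^k-e^j)$ with $\tau_{jk}\ge0$. It remains to note that $x_k^2-(x_k')^2\ge2l_k(x_k-x_k')$ for $k\in L$, and $x_j^2-(x_j')^2\ge2u_j(x_j-x_j')$ for $j\in U$.
\end{proof}

\subsection{The convex hull}

The formulation encodes a binary search over the endpoints of the slope intervals. Give each variable $j$ two \emph{labels}, $j^-$ and $j^+$. Let $F$ be a face and $E$ a set of labels. A \emph{split} of $(F,E)$ is a partition $E=E_1\cup E_2$ with $|E_1|=\lfloor|E|/2\rfloor$ for which the sets
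\[
U=\{j\text{ free in }F:\ j^+\in E_1\},\qquad L=\{k\text{ free in }F:\ k^-\in E_2\}
\]
are disjoint. If $|E|\le1$, put $\cT(F,E)=\cR(F)$. Otherwise, put
\begin{equation}\label{eq:rec}
\cT(F,E)=\cR(F)\cap\bigcap_{\text{splits}}\Big[\conv\big(\cT(F^U,E_2)\cup\cT(F_L,E_1)\big)+K_{U,L}\Big].
\end{equation}
Let $E_C$ consist of both labels of every variable outside $C$. We will show that
\begin{equation}\label{eq:hull}
\conv(\cS^2(\cG))=\cR(\cG)\cap\bigcap_{C\subseteq\{1,\dots,n\}}\Big[\conv\Big(\bigcup_{F\in\cF_C}\cT(F,E_C)\Big)+K_C\Big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By induction on $|E|$ and Lemma~\ref{lem:exch}(ii), each $\cT(F,E)$ is a compact convex set containing $\cS^2(F)$. By Lemma~\ref{lem:exch}(i), the right-hand side $\cT$ of~\eqref{eq:hull} is a compact convex set containing $\cS^2(\cG)$.

For the reverse inclusion, we show that $\alpha^Tx+\beta^Ty\ge\min_\cG f$ on $\cT$ for every objective. Give $j^-$ the value $f_j'(l_j)$ and $j^+$ the value $f_j'(u_j)$. By continuity, we may assume that these $2n$ values are distinct. In particular, no $\beta_j$ is zero.

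A \emph{conflict} of $F$ is a pair $(j,k)$ of free variables with $\beta_j,\beta_k>0$ and $f_j'(u_j)<f_k'(l_k)$. Call $(F,E)$ \emph{compatible} with the objective if
\begin{itemize}
\item at most one free variable of $F$ has $\beta_j<0$,
\item every label in $E$ belongs to a variable with $\beta_j>0$, and
\item every conflict $(j,k)$ of $F$ has $j^+,k^-\in E$.
\end{itemize}

\begin{claim}\label{cl:comp}
If $(F,E)$ is compatible and $F\neq\emptyset$, then $\alpha^Tx+\beta^Ty\ge\min_Ff$ on $\cT(F,E)$.
\end{claim}
\begin{proof}
We use induction on $|E|$. If $|E|\le1$, then $F$ has no conflict. So~\eqref{eq:common} holds for some $\mu$, and Proposition~\ref{prop:core} applies.

Otherwise, let $E_1$ consist of the $\lfloor|E|/2\rfloor$ labels of smallest value. Since $j^-$ has a smaller value than $j^+$ when $\beta_j>0$, this defines a split. The objective is nonnegative on $K_{U,L}$. A conflict $(j,k)$ of $F^U$ has $j\notin U$, so $j^+\in E_2$. Since $k^-\in E$ has a larger value, also $k^-\in E_2$. Thus $(F^U,E_2)$ is compatible, and by symmetry so is $(F_L,E_1)$. Both faces lie in $F$, and an empty face contributes the empty set to~\eqref{eq:rec}. The claim now follows from the induction hypothesis.
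\end{proof}

Take $C=\{j:\beta_j<0\}$. The objective is nonnegative on $K_C$, and $(F,E_C)$ is compatible for every $F\in\cF_C$. Claim~\ref{cl:comp} gives the required inequality, which proves~\eqref{eq:hull}.

It remains to bound the size. Sizes add under intersection, and adding a cone costs one inequality per generator. The convex hull of a union of nonempty compact sets is formulated by homogenizing their formulations~\cite{CS}, at the cost of one more inequality per set. None of these operations increases the order of a matrix inequality. Hence $\cT(F,E)$ has size at most $t(|E|)$, where
\[
t(0)=t(1)=O(n^4),\qquad t(m)=2^{m+2}\,t(\lceil m/2\rceil)\quad\text{for } m\ge2.
\]
This gives $t(m)\le4^mn^{O(1)}$ for $m\le2n$. Since $|\cF_C|\le n2^{|C|}$, the size of~\eqref{eq:hull} is at most $n^{O(1)}\sum_C2^{|C|}16^{n-|C|}=18^nn^{O(1)}$.
\end{proof}

\subsection{An extension and a lower bound}

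A \emph{quadratic arc} is a set $\{(t,g(t)):t\in I\}$, where $I$ is a compact interval or a point and $g$ is a vector of polynomials of degree at most two.

\begin{corollary}\label{cor:pw}
Let $\Gamma_1,\dots,\Gamma_n$ be finite unions of quadratic arcs, let $a\in\RR^n$, and let $\underline b\le\bar b$. Then the convex hull of
\[
\big\{\big(x,y,(a^Tx)^2\big):\ (x_j,y_j)\in\Gamma_j,\ j=1,\dots,n,\ \ \underline b\le a^Tx\le\bar b\big\}
\]
has a semidefinite formulation with matrix inequalities of order at most four.
\end{corollary}
\begin{proof}
Introduce $x_{n+1}\in[\underline b,\bar b]$ with $a^Tx-x_{n+1}=0$. For each choice of one arc per variable, the resulting piece is empty or an affine image of a set covered by Theorem~\ref{thm:one}. Take the convex hull of the union of these pieces.
\end{proof}

The corollary covers the signed gas law $y_j=x_j|x_j|$, fixed charges and bounded integer variables. It also convexifies, on a box, all quadratics whose Hessian is a diagonal matrix plus a multiple of a given rank-one matrix.

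Our next result follows the knapsack reduction of Pokutta and Van Vyve~\cite{PV}.

\begin{proposition}\label{prop:size}
For infinitely many $n$, there is a ground set~\eqref{eq:one} for which every semidefinite formulation of $\conv(\cS^2(\cG))$ has size $2^{\Omega(n^{1/13})}$.
\end{proposition}
\begin{proof}
The section $y=x$ of the hull is a copy of $\conv\{x\in\{0,1\}^n:a^Tx=b\}$. Take $n=k^2$ binary variables $z_i$, $z_{ij}$ and $z_{ij}'$, for $1\le i\le k$ and $i<j\le k$. The equations $z_i+z_j-2z_{ij}-z_{ij}'=0$ have a unique solution for each $(z_1,\dots,z_k)$, and it satisfies $z_{ij}=z_iz_j$. Each left-hand side is an integer in $[-3,2]$, so adding the equations with weights $1,4,4^2,\dots$ gives a single equivalent equation. The section then projects onto the correlation polytope in $k$ variables. By~\cite{LRS}, every semidefinite formulation of that polytope has size $2^{\Omega(k^{2/13})}$.
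\end{proof}

\section{Ground Sets with Two Equations}\label{sec:two}

We now consider the ground sets
\begin{align*}
\cG_7&=\{x\in[0,1]^7:\ x_1+x_2+x_5+x_7=1,\ \ x_3+x_4+x_6+x_7=1\},\\
\cG_8&=\{x\in[0,1]^8:\ x_1+x_2+x_5+x_7+x_8=4,\ \ x_3+x_4+x_6+x_7+x_8=4\}.
\end{align*}
Each describes flow conservation at a demand node and an adjacent supply node.

\begin{theorem}\label{thm:two}
The set $\conv(\cS^2(\cG_7))$ has no conic formulation. For every $\kappa>1$, the set $\conv(\cS^\kappa(\cG_8))$ has no conic formulation.
\end{theorem}

The proof builds on two known ideas. A formulation yields sums of squares from a fixed finite-dimensional space~\cite{GPT,Sch}. Independent rescaling of nonnegative variables turns these into sums of squares with fractional exponents, which the Horn form does not admit~\cite{BKT}. Our difficulty is that two equations give only two free parameters for the cross terms of a quadratic, while the polynomial we rescale needs three. We obtain the third by first eliminating the shared variable $x_7$.

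\subsection{Certificates and their limits}

Call a set or function \emph{definable} if it is first-order definable in the real field expanded by all power functions $t\mapsto t^r$, with $t>0$ and $r\in\RR$. Semialgebraic sets, power cones and pointwise limits of definable families are definable. This structure is o-minimal and polynomially bounded~\cite{Miller}. We use the following consequences; see~\cite[Section 4]{DM}.
\begin{itemize}
\item[(D1)] A definable family of nonempty sets has a definable selection.
\item[(D2)] A definable function of one variable is piecewise continuous.
\item[(D3)] For a definable function $h$ on $\Omega\times(0,1)$, there is a finite set $R\subset\RR$ with the following property. For each $p\in\Omega$, either $h(p,\eps)=0$ for all small $\eps$, or $h(p,\eps)\sim c\,\eps^r$ as $\eps\to0$ for some $c\ne0$ and $r\in R$.
\end{itemize}

\begin{definition}
A \emph{system} on a definable set $\Omega$ is a tuple $(V,W_1,\dots,W_m)$ of finite-dimensional spaces of definable functions on $\Omega$ with $\dim W_i\le3$. It \emph{certifies} a function $f$ if $f=\sum_kv_k^2+\sum_i\omega_i$, where $v_k\in V$, $\omega_i\in W_i$ and $\omega_i\ge0$ on $\Omega$.
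\end{definition}

\begin{lemma}\label{lem:cert}
Suppose that $\conv(\cS^\kappa(\cG))$ has a conic formulation. Then some system on $\cG$ certifies every function $c+\sum_j(\alpha_jx_j+\beta_jx_j^\kappa)$ that is nonnegative on $\cG$. Its restriction to any nonempty slice $\cG\cap\{x_n=\eps\}$ certifies every such function that is nonnegative on the slice.
\end{lemma}
\begin{proof}
Write the formulation as linear equations together with a constraint $\mathcal M(x,y,w)\in K$, where $\mathcal M$ is affine and $K$ is a product of semidefinite and power cones. By (D1), choose a feasible $w$ definably for each point of $\cS^\kappa(\cG)$. This gives a definable map $Y:\cG\to K$. Let $V$ be spanned by $1$ and the entries of the square roots of the semidefinite blocks of $Y$. Let $W_i$ be spanned by the three entries of the $i$-th power cone block.

Let $K'$ be the smallest face of $K$ containing all feasible values of $\mathcal M$. It is a product of faces of the factors, and some feasible value lies in its relative interior. Let $f$ be a nonnegative function as in the statement. Conic duality in the span of $K'$ gives $f(x)=c'+\eta(Y(x))$, where $c'\ge0$ and the linear functional $\eta$ is nonnegative on $K'$. On a face of a semidefinite cone, $\eta$ is represented by a matrix $G\succeq0$. So a semidefinite block $Y_k$ contributes $\|G^{1/2}Y_k(x)^{1/2}\|_F^2$, a sum of squares from $V$. A power cone block contributes a nonnegative element of $W_i$.

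For a slice, add the equations $x_n=\eps$ and $y_n=\eps^\kappa$. By strict convexity of $t^\kappa$, they cut out the hull over the slice. The same argument applies with the same map $Y$.
\end{proof}

A \emph{definable family} of spaces on $\Omega$ is given by $V^\eps=\operatorname{span}\{v_1(\cdot,\eps),\dots,v_k(\cdot,\eps)\}$, where the $v_i$ are definable on $\Omega\times(0,1)$. Its \emph{limit} $V^0$ is the space of all pointwise limits, as $\eps\to0$, of functions $v_\eps\in V^\eps$. In a definable family of systems, each $W_i^\eps$ is given by three generators.

\begin{lemma}\label{lem:limit}
The limit of a definable family of systems is a system. If the system at $\eps$ certifies $f_\eps$ for all small $\eps$, and $f_\eps\to f$ pointwise, then the limit system certifies $f$.
\end{lemma}
\begin{proof}
Consider one of the spaces $V^\eps$, and the minors $\det[v_i(p_j,\eps)]$ formed from some of its generators and some fixed points $p_j\in\Omega$. Among the minors that are nonzero for small $\eps$, consider those of the largest order $r\le k$. By (D3), one of them has the smallest exponent. Let $p_1,\dots,p_r$ be its points, and let $b_1^\eps,\dots,b_r^\eps$ be the combinations of its generators with $b_i^\eps(p_j)=\delta_{ij}$.

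By Cramer's rule and minimality of the exponent, each $b_i^\eps$ converges pointwise to a definable function $b_i$. By maximality of $r$, for each $p\in\Omega$ and all small $\eps$,
\[
v(p)=\sum_{i=1}^rv(p_i)\,b_i^\eps(p)\qquad\text{for all } v\in V^\eps.
\]
Thus convergence at $p_1,\dots,p_r$ implies pointwise convergence, and $V^0=\operatorname{span}\{b_1,\dots,b_r\}$.

A certificate for $f_\eps$ needs at most $\dim V^\eps$ squares, and each of its terms lies between $0$ and $f_\eps$. Along a suitable sequence $\eps\to0$, the functions in the certificates therefore converge at the finitely many points chosen above. Their limits certify $f$.
\end{proof}

Suppose that $V^\eps$ is obtained from a fixed space by translating a coordinate by $1/\eps$, or by scaling it by $\eps$. Then $V^0$ is invariant under all translations, respectively all positive scalings, of that coordinate, because these only reparametrize $\eps$. Invariance under scalings of other coordinates is also preserved in the limit.

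\begin{lemma}\label{lem:inv}
Let $V$ be a finite-dimensional space of definable functions.
\begin{itemize}
\item[(i)] If $V$ consists of functions of $(\xi,\zeta)\in\RR_{>0}^4\times\RR$ and is invariant under translations of $\zeta$, then $\partial/\partial\zeta$ is a nilpotent operator on $V$. In particular, the elements of $V$ are polynomials in $\zeta$.
\item[(ii)] If $V$ consists of functions of $\xi\in\RR_{>0}^4$ and is invariant under positive scalings of each coordinate, then $V$ is spanned by monomials $\xi^a$ with $a\in\RR^4$.
\end{itemize}
\end{lemma}
\begin{proof}
Each of these one-parameter groups acts on $V$ by matrices with definable entries. By (D2) and the group law, the action is continuous. So it has the form $\exp(\tau N)$ for translation by $\tau$, and $\exp(N\log t)$ for scaling by $t$.

In (i), an eigenvalue $r+i\nu$ of $N$ makes $\exp(r\tau)\cos(\nu\tau)$ definable. Applying (D3) as $\tau\to\pm\infty$ gives $r=\nu=0$. In (ii), a nonreal eigenvalue or a nontrivial Jordan block makes $t^r\cos(\nu\log t)$ or $t^r\log t$ definable, contrary to (D3). The four commuting generators therefore have a common real eigenbasis, and a common eigenfunction is a multiple of a monomial.
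\end{proof}

\subsection{A Horn-type polynomial}

We use the polynomial
\[
q(\xi)=(1+\xi_1-\xi_2)^2+(1+\xi_4-\xi_3)^2+2\xi_2\xi_3-1.
\]
Its matrix is a sparse relative of the Horn matrix that is known from the study of SPN graphs; see~\cite{SM}. It is nonnegative on $\RR_+^4$. Indeed, minimizing over $\xi_1,\xi_4\ge0$ leaves
\[
\max\{1-\xi_2,0\}^2+\max\{1-\xi_3,0\}^2+2\xi_2\xi_3-1.
\]
This equals $(1-\xi_2-\xi_3)^2$ on $[0,1]^2$, and it is nondecreasing in either variable beyond $1$.

A \emph{signomial} is a finite linear combination of monomials with real exponents. A \emph{trinomial} is a signomial with at most three terms. The next lemma begins like the argument for the Horn form in~\cite[Example 3.4]{BKT}, but uses only two zero lines in place of an odd cycle of them.

\begin{lemma}\label{lem:horn}
Let $p$ be a quadratic polynomial in $\xi_1,\dots,\xi_4$ that agrees with $q$ on the planes $\xi_3=\xi_4=0$ and $\xi_1=\xi_2=0$. Suppose that, on $\RR_{>0}^4$, it is a sum of squares of signomials plus a sum of nonnegative trinomials. Then the coefficient of $\xi_1\xi_4$ in $p$ is at least $2$.
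\end{lemma}
\begin{proof}
Put $\ell=1+\xi_1-\xi_2$, and let $\Lambda=\{(t,1+t):t>0\}$ be its zero line in the $(\xi_1,\xi_2)$-quadrant.

\begin{claim}\label{cl:line}
Let $h$ be a signomial in $\xi_1,\xi_2$ that vanishes on $\Lambda$.
\begin{itemize}
\item[(a)] If its exponents lie in the triangle $\{a\ge0: a_1+a_2\le1\}$, then $h$ is a constant multiple of $\ell$.
\item[(b)] If $h$ is a nonnegative trinomial, then $h=0$.
\end{itemize}
\end{claim}
\begin{proof}
(a) We have an identity $\sum_ac_at^{a_1}(1+t)^{a_2}=0$. Analytic continuation around $t=0$ and around $t=-1$ multiplies its terms by $\exp(2\pi ia_1)$ and $\exp(2\pi ia_2)$, respectively. Distinct characters of $\mathbb Z^2$ are linearly independent, so the identity holds separately for each class of exponents modulo $\mathbb Z^2$. The only distinct points of the triangle that are congruent are its vertices. Hence $h$ is affine, and (a) follows.

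(b) Suppose that $h=\sum_ac_a\xi^a\ne0$, with all $c_a\ne0$. On $\Lambda$, both $h$ and its gradient vanish, so $\sum_ac_a\xi^a(1,a)=0$. The vectors $(1,a)$ are pairwise independent. So there are three of them, and their linear relation is unique up to scale. The ratio of two distinct monomials is then constant on $\Lambda$, which is impossible.
\end{proof}

Write $p=\|g\|^2+\sum_i\tau_i$, where $g$ is a vector of signomials and the $\tau_i$ are nonnegative trinomials. Each term is at most $p$. Comparing growth along monomial curves shows that all exponents are nonnegative, and that the exponents $a$ of $g$ satisfy $e^Ta\le1$. In particular, the identity extends to $\RR_+^4$.

On the plane $\xi_3=\xi_4=0$ we have $p=\ell^2$, so Claim~\ref{cl:line} gives $\tau_i=0$ and $g=\ell\,v$ for a unit vector $v=g(0)$. In the same way, $g=(1+\xi_4-\xi_3)\,v$ on the plane $\xi_1=\xi_2=0$. Hence the coefficient of $\xi_4$ in $g$ is $v$.

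Now set $\xi_3=0$ and put $h=v^Tg$. Then
\[
h=\ell+\sum_{0<\gamma<1}\xi_4^\gamma\,h_\gamma(\xi_1,\xi_2)+\xi_4,\qquad p-h^2=\|g-hv\|^2+\sum_i\tau_i,
\]
where the first sum is finite. Suppose that some $h_\gamma$ is nonzero, and take the smallest such $\gamma$. Divide the second identity by $\xi_4^\gamma$ and let $\xi_4\to0$. Since $p=\ell^2+O(\xi_4)$ and all terms on the right are nonnegative, we get
\[
-2\ell h_\gamma=\|\tilde g\|^2+\sum_i\tilde\tau_i.
\]
Here $\tilde g$ is the coefficient of $\xi_4^{\gamma/2}$ in $g-hv$, and the nonnegative trinomial $\tilde\tau_i$ is the coefficient of $\xi_4^\gamma$ in $\tau_i$. All of them vanish on $\Lambda$. The exponents of $\tilde g$ have sum at most $1-\gamma/2<1$, so Claim~\ref{cl:line} gives $\tilde g=0$ and $\tilde\tau_i=0$. This contradicts $h_\gamma\ne0$.

Therefore $p\ge(\ell+\xi_4)^2$ when $\xi_3=0$. At $\xi_2=0$, the difference of the two sides is $(c-2)\xi_1\xi_4$, where $c$ is the coefficient in question. Hence $c\ge2$.
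\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

Suppose that one of the hulls in the theorem has a conic formulation. We will derive a decomposition of $q$ that contradicts Lemma~\ref{lem:horn}.

\medskip\noindent\emph{Step 1: Some system certifies all nonnegative separable quadratics on $\cG_7$.}
For $\conv(\cS^2(\cG_7))$, this is Lemma~\ref{lem:cert}. For $\conv(\cS^\kappa(\cG_8))$, note that the slice $x_8=\eps$ of $\cG_8$ consists of the points with $x_j=1-\eps z_j$ for $j\le7$, where $z\in\cG_7$. Uniformly on $\cG_7$,
\[
\frac{2\,\big(x_j^\kappa-1+\kappa(1-x_j)\big)}{\kappa(\kappa-1)\,\eps^2}\longrightarrow z_j^2\qquad\text{as }\eps\to0.
\]
So a nonnegative separable quadratic on $\cG_7$ is a uniform limit of functions of the type in Lemma~\ref{lem:cert}. After adding constants that tend to zero, these functions are nonnegative on their slices. Now apply Lemmas~\ref{lem:cert} and~\ref{lem:limit}.

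\medskip\noindent\emph{Step 2: Polynomial dependence on the shared variable.}
Let $\Omega=\RR_{>0}^4\times\RR$, with coordinates $(\xi,\zeta)$, and put $s_1=\xi_1+\xi_2$ and $s_2=\xi_3+\xi_4$. Let $\cQ$ be the set of functions that are nonnegative on $\Omega$ and lie in the span of the affine functions and
\[
\xi_1^2,\ \dots,\ \xi_4^2,\quad\zeta^2,\quad(s_1+\zeta)^2,\quad(s_2+\zeta)^2.
\]
Parametrize the affine hull of $\cG_7$ by
\[
z_j=\eps\xi_j\ \ (j\le4),\qquad z_5=\tfrac12-\eps(s_1+\zeta),\qquad z_6=\tfrac12-\eps(s_2+\zeta),\qquad z_7=\tfrac12+\eps\zeta.
\]
For every $\eps$, each member of $\cQ$ is a separable quadratic in $z$ that is nonnegative on $\cG_7$. Each point of $\Omega$ is mapped into $\cG_7$ for small $\eps$. Extend all functions by zero outside $\cG_7$ and apply Lemma~\ref{lem:limit}. This gives a system on $\Omega$ that certifies $\cQ$.

The set $\cQ$ is invariant under translations of $\zeta$. Translate the system by $1/\eps$ and apply Lemma~\ref{lem:limit} again. We obtain a translation-invariant system $(V,W_1,\dots,W_m)$ that certifies $\cQ$, and Lemma~\ref{lem:inv}(i) applies to each of its spaces.

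\medskip\noindent\emph{Step 3: Elimination of $\zeta$.}
We first remove $\zeta$ from the spaces $W_i$. Write $\partial=\partial/\partial\zeta$. A nonnegative $\omega\in W_i$ with $\partial^2\omega=0$ does not depend on $\zeta$. Suppose that $W_i$ contains a nonnegative $\omega_0$ with $\partial^2\omega_0\ne0$. Since $\partial$ is nilpotent and $\dim W_i\le3$, the functions $\omega_0,\partial\omega_0,\partial^2\omega_0$ form a basis and $\partial^3\omega_0=0$. Completing the square gives
\[
\omega_0=(h_1\zeta+h_2)^2+h_3
\]
with definable functions $h_1,h_2,h_3$ of $\xi$. Every nonnegative $\omega\in W_i$ with $\partial^2\omega\ne0$ then has the form
\[
\omega=c\,\big(h_1(\zeta+\tau)+h_2\big)^2+(c\,h_3+c'h_1^2),\qquad c>0,\ \ c',\tau\in\RR.
\]
The last bracket equals $\min_\zeta\omega$, so it is nonnegative. Add $h_1\zeta+h_2$ and $h_1$ to $V$. Replace $W_i$ by two spaces: its subspace of functions independent of $\zeta$, and the span of $h_3$ and $h_1^2$. The new system still certifies $\cQ$.

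Now only $V$ involves $\zeta$, and it does so polynomially. If we substitute a linear function of $\xi$ for $\zeta$, the elements of $V$ land in a finite-dimensional space that does not depend on the linear function. Hence a single system on $\RR_{>0}^4$ certifies all functions obtained from $\cQ$ by such substitutions.

For $0<t_1<t_2<t_4<t_3$, define the nonnegative polynomial
\[
q_t(\xi)=q\Big(\frac{\xi_1}{t_1},\frac{\xi_2}{t_2},\frac{\xi_3}{t_3},\frac{\xi_4}{t_4}\Big)+\frac{2(\xi_1\xi_3+\xi_1\xi_4+\xi_2\xi_4)}{t_2t_3}.
\]
Up to affine terms and multiples of the $\xi_j^2$, it equals
\[
Q=\frac{-k_1s_1^2+2s_1s_2-k_2s_2^2}{t_2t_3},\qquad\text{where } k_1=\frac{t_3}{t_1},\quad k_2=\frac{t_2}{t_4}.
\]
Note that $k_1>1>k_2$ and $k_1k_2>1$. Put
\[
r_1=\frac{k_1-1}{k_1k_2-1}>0,\qquad r_2=\frac{k_2-1}{k_1k_2-1}<0,\qquad \rho=\frac{-1}{t_2t_3r_1r_2}>0.
\]
Using $1-r_1=k_1r_2$ and $1-r_2=k_2r_1$, we get
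\[
Q+\rho(\zeta+r_1s_1+r_2s_2)^2=\rho\big[r_1(s_1+\zeta)^2+r_2(s_2+\zeta)^2+(1-r_1-r_2)\zeta^2\big].
\]
Thus $q_t+\rho(\zeta+r_1s_1+r_2s_2)^2\in\cQ$. Substituting $\zeta=-r_1s_1-r_2s_2$ shows that one system on $\RR_{>0}^4$ certifies every $q_t$.

\medskip\noindent\emph{Step 4: Rescaling.}
For $j=1,2,4,3$ in this order, replace $\xi_j$ by $t_j\xi_j$ and let $t_j\to0$, applying Lemma~\ref{lem:limit} each time. The limit system does not depend on the remaining parameters. Of the three extra terms in $q_t$, the two containing $\xi_1$ vanish in the first limit. The third becomes $2\xi_2\xi_4/t_3$ in the second limit and vanishes in the third. So the final system certifies $q$, and its spaces are invariant under all four scalings.

By Lemma~\ref{lem:inv}(ii), $q$ is a sum of squares of signomials plus a sum of nonnegative trinomials. But the coefficient of $\xi_1\xi_4$ in $q$ is $0$, which contradicts Lemma~\ref{lem:horn}. \qed

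\subsection{A consequence for one equation}

Lemma~\ref{lem:horn} also explains why~\eqref{eq:hull} cannot be replaced by a standard relaxation. For a ground set~\eqref{eq:one} and $k\ge2$, consider linear functionals $\mathcal L$ on the polynomials of degree at most $k$ on the hyperplane $a^Tx=b$. Require $\mathcal L(1)=1$, and $\mathcal L(\pi g^2)\ge0$ whenever $\pi$ is a product of factors $x_j$ and $1-x_j$, $g$ is a polynomial, and $\deg(\pi g^2)\le k$. The \emph{level-$k$ relaxation} is the set of resulting points $(\mathcal L(x_j),\mathcal L(x_j^2))_{j=1}^n$. Level two is the \textbf{PRS} relaxation.

\begin{proposition}\label{prop:hier}
For $\cG=\{x\in[0,1]^5:e^Tx=5/2\}$ and every $k\ge2$, the level-$k$ relaxation strictly contains $\conv(\cS^2(\cG))$.
\end{proposition}
\begin{proof}
Use the coordinates
\[
x_1=1-\xi_1,\quad x_2=1-\xi_2,\quad x_3=2\xi_3,\quad x_4=\tfrac12\xi_4,\quad x_5=\tfrac12+\xi_1+\xi_2-2\xi_3-\tfrac12\xi_4,
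\]
so that $\xi\ge0$ on $\cG$. The polynomial $p=q+4\xi_1\xi_3+2\xi_2\xi_3+\xi_1\xi_4+\xi_2\xi_4$ is nonnegative on $\RR_+^4$ and has the same cross terms as $-x_5^2$. Hence $p(\xi/\eps)$ is a nonnegative separable quadratic on $\cG$ for every $\eps>0$.

Suppose that level $k$ is exact. Averaging over $\cG$ is strictly feasible, so by duality each $p(\xi/\eps)$ is a sum of terms $\pi g^2$ of degree at most $k$. It is thus a sum of squares from the finite-dimensional span $V$ of the functions $\sqrt\pi\,g$. Near $\xi=0$, these functions are convergent power series in $\sqrt{\xi_1},\dots,\sqrt{\xi_4}$. Their germs have a basis whose lowest-degree forms are linearly independent.

Extend all functions by zero outside $\cG$, replace $\xi$ by $\eps\xi$, and let $\eps\to0$. The limit of $V$ is spanned by these lowest-degree forms. By Lemma~\ref{lem:limit}, $p$ is a sum of squares of signomials. Its coefficient of $\xi_1\xi_4$ is $1$, which contradicts Lemma~\ref{lem:horn}.
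\end{proof}

\section{Conclusion}

For separable quadratics over a box, one linear equation always admits an exact semidefinite convexification, and two need not. In network terms, a gas node with fixed potential can be convexified exactly for any capacities and flow directions. For two adjacent nodes, the hull of the flows and their powers can lie beyond semidefinite and power cone programming, whatever the exponent.

We leave two questions open. The first is whether Theorem~\ref{thm:one} has an analogue for rational $\kappa\ne2$; the obstacle is Proposition~\ref{prop:core}, whose proof is specific to quadratics. The second is whether polynomial size is possible when all capacities are equal. Proposition~\ref{prop:size} does not apply in that case, but Proposition~\ref{prop:hier} shows that the standard hierarchy does not suffice.

\end{document}
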